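# THE COST OF TUNING CENTRAL FINITE DIFFERENCES WHEN THE DERIVATIVE IS CONVEX OR CONCAVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how closely a pilot-tuned central finite-difference estimator can follow the best central finite difference at a fixed budget, uniformly over the unknown function. We assume that the derivative is convex or concave over the range of perturbations, and that the bias at the largest perturbation is at most $A$ noise standard deviations. Suppose a fraction $\lambda\le1/2$ of $n$ differencing pairs is spent on $k$ pilot rounds, with $\lambda n$ at least a large constant times $\log^2(A^2\lambda n)$. Under Gaussian noise, the smallest worst-case ratio of mean squared errors is then of order $(\ell_k/\lambda)^{1/3}$, where $\ell_k$ is the $k$-fold iterated logarithm of $A^2\lambda n$, truncated below at one. The upper bound needs only comparable variances and bounded kurtosis. A bounded ratio is therefore attainable, but it takes a non-vanishing pilot fraction and about $\log^*n$ rounds. If the third derivative may change sign once on each side of the target point, no estimator has a bounded ratio.

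## 1 INTRODUCTION

This paper concerns the choice of the perturbation size in the central finite-difference (CFD) scheme, which estimates a derivative from noisy function values. With $n$ differencing pairs, the classical choice has order $n^{-1/6}$ and gives a mean squared error (MSE) of order $n^{-2/3}$ (Fox and Glynn 1989, Zazanis and Suri 1993). Given bounds on the third derivative and the variance, a calibrated CFD is minimax among linear estimators (Lam et al. 2021).

Li and Lam (2020) proposed to learn the calibration from a pilot. Their two-stage scheme, EM-CFD, estimates the third derivative and the variance, and then runs an ordinary CFD. Li et al. (2026) give a complete analysis of a refined version, showing that a vanishing fraction of the budget suffices to match an oracle to first order. Liang et al. (2024) use the bootstrap and recycle the pilot samples. These oracle comparisons hold a smooth function fixed and let $n$ grow. They do not bound the ratio to the oracle at a given budget over a class of functions.

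We ask whether qualitative knowledge can supply such a bound. The analysis of EM-CFD assumes a non-zero third derivative, so that this derivative keeps its sign near the point of interest. *If we retain the constant sign, and drop both the smoothness and the non-degeneracy, can tuning be done uniformly, and what kind of pilot does it take?*

We answer this up to constant factors. Under the noise, range and budget conditions stated in the abstract, the best worst-case ratio for a $k$-round pilot followed by an ordinary CFD has order

$$(\ell_k/\lambda)^{1/3}.$$

For fixed $A$ and $\lambda$, the best two-stage scheme of this type loses a factor of order $(\log n)^{1/3}$. A second pilot round reduces this to $(\log\log n)^{1/3}$, and about $\log^*n$ rounds reduce it to a constant. Here $\log^*n$ is the number of logarithms needed to bring $n$ to one or below. A small pilot costs $\lambda^{-1/3}$ however many rounds it has. Our procedure needs neither the sign of the third derivative nor the noise variance, and the third derivative need not exist.

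The closest statistical work is Cai and Low (2015) and Cai et al. (2013), on convex regression with a given design. From them we take the idea that a shape constraint turns the difference between two estimates into a bound on the bias, together with a dyadic stopping rule and the two-point benchmark of Theorem 4. In our problem the design must also be chosen, and samples spent at one scale are lost to the others. Function-specific benchmarks with chosen queries have been attained, up to logarithmic factors, in convex optimization (Chatterjee et al. 2016) and convex regression (Simchowitz et al. 2018). Shi et al. (2022) select a differencing interval by comparing two step sizes, for bounded noise of known level. Iterated logarithms also govern bandit problems with few rounds (Agarwal et al. 2017). Proposition 1 adapts the lower-bound argument of Lepski (1991) and Brown and Low (1996). To our knowledge, the uniform oracle inequality for CFD and its sharp dependence on $\lambda$ and $k$ are new.

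Section 2 gives the setting and Section 3 the procedure. Sections 4 and 5 analyze the pilot and the final estimator. Section 6 proves the lower bounds, Section 7 discusses examples, and Section 8 concludes.

## 2 SETTING AND MOTIVATION

We wish to estimate $\theta=f'(x_0)$. A run at $x$ returns an unbiased estimate $\hat f(x)$ of $f(x)$, generated with fresh randomness. We scale the input so that runs are made in $[x_0-1,x_0+1]$. A pair of runs with perturbation $\delta\in(0,1]$ gives

$$Z(\delta)=\frac{\hat f(x_0+\delta)-\hat f(x_0-\delta)}{2}.$$

Write $g(\delta)$ and $v(\delta)$ for its mean and variance, and put $r(\delta)=g(\delta)-\theta\delta$. CFD averages copies of $Z(\delta)/\delta$. Our benchmark is the exact error of the best CFD with $n$ pairs,

$$\mathrm{MSE}^*(f)=\inf_{0<\delta\le1}\frac{r(\delta)^2+v(\delta)/n}{\delta^2}.$$

**Assumption 1** For some finite positive measure $\mu$ on $[0,\infty)$ and some choice of sign,

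$$r(\delta)=\pm\int(\delta-t)_+^2\,d\mu(t),\qquad 0\le\delta\le1. \tag{1}$$

This holds if $f'$ is convex or concave on a neighborhood of $[x_0-1,x_0+1]$. Indeed, $g'(\delta)=(f'(x_0+\delta)+f'(x_0-\delta))/2$ is then even and convex or concave, so it has the form $\theta\pm2\int(\delta-t)_+d\mu(t)$. Conversely, the odd extension of any $g$ satisfying (1) has a convex or concave derivative. For smooth $f$, the assumption says that $g'''$ does not change sign.

**Assumption 2** For some $\sigma>0$ and $\kappa\ge3$, and all $\delta\in(0,1]$,

$$\sigma^2/2\le v(\delta)\le\kappa\sigma^2/2,\qquad \mathbb E(Z(\delta)-g(\delta))^4\le\kappa\, v(\delta)^2.$$

By *Gaussian noise* we mean $\hat f(x)\sim N(f(x),\sigma^2)$, for which $v=\sigma^2/2$ and $\kappa=3$. For $A\ge1$, let $\mathcal F(A)$ be the set of functions that satisfy Assumption 1 and $|r(1)|\le A\sigma$.

Suppose in addition that $f$ is smooth, that $B=f'''(x_0)/6\ne0$, and that the variance $\sigma^2(x)$ of $\hat f(x)$ is continuous. Then $\mathrm{MSE}^*(f)$ is asymptotic to $3(|B|\sigma^2(x_0)/(4n))^{2/3}$, the benchmark of Li and Lam (2020). In general it is governed by the scale at which $r$ reaches the noise level. Define

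$$s=\frac{\sigma}{\sqrt{2n}},\qquad \delta_*=\max\{\delta\in(0,1]:|r(\delta)|\le s\}.$$

**Lemma 1** Under Assumptions 1 and 2, $|r(\delta)|/\delta^2$ is nondecreasing, and

$$\tfrac12|r(\delta)|\le|g(\delta)-2g(\delta/2)|\le|r(\delta)|. \tag{2}$$

Moreover $\mathrm{MSE}^*(f)\ge s^2/\delta_*^2$. Under Gaussian noise, also $\mathrm{MSE}^*(f)\le2s^2/\delta_*^2$.

*Proof.* The function $|r(\delta)|/\delta^2=\int(1-t/\delta)_+^2d\mu(t)$ is nondecreasing. Hence $|r(\delta/2)|\le|r(\delta)|/4$. This gives (2), because $g(\delta)-2g(\delta/2)=r(\delta)-2r(\delta/2)$ and $r$ has one sign.

For $\delta\le\delta_*$, the variance of CFD is at least $s^2/\delta_*^2$. For $\delta>\delta_*$, its absolute bias is at least $|r(\delta_*)|/\delta_*=s/\delta_*$. The last claim follows by taking $\delta=\delta_*$. □

A *round* is a batch of runs whose number and locations depend only on earlier rounds and on independent randomization. A *$(k,n_1)$-tuned CFD* makes at most $2n_1$ pilot runs in at most $k$ rounds, selects a perturbation $\widehat\delta$, and returns the CFD of $n_2=n-n_1$ fresh pairs at $\widehat\delta$. We write $\lambda=n_1/n$ and

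$$\ell_0(x)=x,\qquad \ell_i(x)=\max\{1,\log\ell_{i-1}(x)\}.$$

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## 3 OVERVIEW OF THE MULTI-STAGE PROCEDURE

By (2), we can measure $|r(\delta)|$ within a factor of two by sampling at $\delta$ and $\delta/2$. The difficulty is that there are about $\log n$ dyadic scales to examine, and dividing the pilot among them makes each measurement coarse. However, $|r|$ falls by a factor of at least four whenever $\delta$ is halved. A coarse search over $N$ scales thus leaves only about $\log N$ candidates for the next round.

Algorithm 1 repeats this reduction, using a $t$-test at each scale. In Sections 3–5 we abbreviate $\ell_i=\ell_i(A^2n_1)$. If $\ell_i=1$ for some $1\le i<k$, we first replace $k$ by the smallest such $i$, which leaves $\ell_k$ unchanged. For $1\le i\le k$, set

$$N_i=2\lceil\ell_i\rceil,\qquad m_i=\Big\lfloor\frac{n_1}{2^{k-i+2}N_i}\Big\rfloor,\qquad b_i=2^{k-i+7}.$$

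> **Algorithm 1: Multi-Stage Tuned Central Finite-Difference**
>
> The inputs are $n$, $n_1\le n/2$, $k$ and $A$. Set $J_0=0$.
>
> **Pilot round $i=1,\dots,k$:**
> 1. For each $j=J_{i-1},\dots,J_{i-1}+N_i-1$, generate $m_i$ independent copies of $W=Z(2^{-j})-2Z(2^{-j-1})$. Let $\overline W$ and $S^2$ be their sample mean and unbiased sample variance.
> 2. Accept $j$ if $m_i\overline W^2\le b_iS^2$.
> 3. Let $J_i$ be the smallest accepted index. If there is none, let $J_i=J_{i-1}+N_i$.
>
> **Final stage:** Put $a=(\lambda/\ell_k)^{1/6}$ and $\widehat\delta=a2^{-J_k}$.
>
> **Return** the CFD $\widehat\theta$ of $n_2$ fresh pairs at $\widehat\delta$.

The pilot uses $\sum_i2N_im_i\le n_1$ pairs, so this is a $(k,n_1)$-tuned CFD.

## 4 LOCATING THE PERTURBATION SCALE

The pilot can err in two directions. A scale that is too small inflates the variance, and one that is too large leaves a bias. The next theorem controls both, with constants that do not grow with the number of rounds. Write $r_j=r(2^{-j})$.

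**Theorem 1** Suppose $f\in\mathcal F(A)$, Assumption 2 holds, and $2^{13}\kappa\ell_1^2\le n_1\le n/2$. Then

$$\mathbb E[4^{J_k}]\le 8/\delta_*^2 \tag{3}$$

and, for every $j\ge0$,

$$\mathbb P(J_k=j)\,r_j^2\le C\kappa s^2\ell_k/\lambda. \tag{4}$$

*Proof.* If $k\ge2$, then $\ell_{k-1}>1$ and $\ell_i=e^{\ell_{i+1}}\ge2\ell_{i+1}$ for $1\le i\le k-2$. Hence $2^k\le4\ell_1$, which also holds for $k=1$. Since $N_i\le4\ell_i\le4\ell_1$, the condition on $n_1$ gives

$$m_i\ge\frac{n_1}{2^{k-i+3}N_i}\ge3,\qquad \sum_{i=1}^k\frac{4\kappa}{m_i}\le\frac{512\kappa\ell_1^2}{n_1}\le\frac1{16}. \tag{5}$$

*A single test.* Consider index $j$ in round $i$, and let $u$ and $w$ be the mean and variance of $W$. Then $5\sigma^2/2\le w\le5\kappa\sigma^2/2$. The two terms of $W$ are independent and $\kappa\ge3$, so $\mathbb E(W-u)^4\le\kappa w^2$. Since $m_i\ge3$, it follows that $Var(S^2)\le\kappa w^2/m_i$.

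Acceptance implies either $|\overline W-u|\ge|u|/2$ or $b_iS^2/m_i\ge u^2/4$. Markov's inequality gives $\mathbb P(\text{accept})\,u^2\le4(1+b_i)w/m_i$. Put $t_i=4^{k-i}N_i/n_1$ and $C_0=80\cdot2^{10}$. By (2) and (5),

$$\mathbb P(\text{accept})\,r_j^2\le80\kappa\sigma^2b_i/m_i\le C_0\kappa\sigma^2t_i. \tag{6}$$

If $2^{-j}\le\delta_*$, then $|u|\le s$, and so $\mathbb E[m_i\overline W^2]\le2w$. In this case

$$\mathbb P(\text{reject})\le\mathbb P(S^2<w/2)+\mathbb P(m_i\overline W^2>b_iw/2)\le p_i:=\frac{4\kappa}{m_i}+\frac4{b_i}. \tag{7}$$

By (5) and the choice of $b_i$, we have $\sum_ip_i\le1/8$.

*Proof of (3).* Let $j_*$ be the smallest $j\ge0$ with $2^{-j}\le\delta_*$, so that $4^{j_*}\le4/\delta_*^2$. Put $X_i=\max\{J_i,j_*\}$. For $l\ge1$, the event $X_i-X_{i-1}\ge l$ requires that the indices $X_{i-1},\dots,X_{i-1}+l-1$ all be tested and rejected in round $i$. Given the earlier rounds, these tests are independent and satisfy (7). Therefore

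$$\mathbb E[4^{X_i-X_{i-1}}\mid\text{earlier rounds}]\le\sum_{l\ge0}(4p_i)^l=\frac1{1-4p_i}.$$

Since $\prod_i(1-4p_i)\ge1-4\sum_ip_i\ge1/2$, we obtain $\mathbb E[4^{X_k}]\le2\cdot4^{j_*}$, which gives (3).

*Proof of (4).* Let $M_i=\sup_j\mathbb P(J_i=j)r_j^2$, so that $M_0\le A^2\sigma^2$. If $J_i=j$, then either $j$ was accepted in round $i$, or $J_{i-1}=j-N_i$. Lemma 1 gives $r_j^2\le16^{-N_i}r_{j-N_i}^2$ for $j\ge N_i$. With (6), this yields

$$M_i\le C_0\kappa\sigma^2t_i+16^{-N_i}M_{i-1}.$$

Note that $16^{N_i}\ge256^{\ell_i}\ge16e^{\ell_i}\ge16\ell_{i-1}$. For $i=1$, the last term in the recursion is thus at most $\sigma^2/n_1\le\sigma^2t_1$. For $i\ge2$, we have $t_{i-1}/t_i=4N_{i-1}/N_i\le8\ell_{i-1}$, so $16^{-N_i}t_{i-1}\le t_i/2$. By induction, $M_i\le2C_0\kappa\sigma^2t_i$ for all $i\ge1$. Finally, $\sigma^2t_k\le4\sigma^2\ell_k/n_1=8s^2\ell_k/\lambda$. □

## 5 BOUNDING FINITE-DIFFERENCE PERFORMANCE

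The pilot resolves $|r|$ only down to the level $s\sqrt{\ell_k/\lambda}$, whereas the oracle works at level $s$. The factor $a$ extrapolates across this gap.

**Theorem 2** Under the conditions of Theorem 1:

(a) Algorithm 1 satisfies

$$\mathbb E(\widehat\theta-\theta)^2\le C\kappa\,(\ell_k/\lambda)^{1/3}\,\mathrm{MSE}^*(f).$$

(b) If $n_1=\lfloor n/2\rfloor$, there is an estimator that depends only on $n,k,A$, uses at most $n$ pairs and at most $k$ rounds in total, and has MSE at most $C\kappa\,\ell_k\,\mathrm{MSE}^*(f)$.

*Proof.* Given the pilot, the MSE is $(r(\widehat\delta)^2+v(\widehat\delta)/n_2)/\widehat\delta^2$, and $v(\widehat\delta)/n_2\le2\kappa s^2$. If $\widehat\delta\le\delta_*$, then $r(\widehat\delta)^2\le s^2$. Otherwise we use $|r(\widehat\delta)|\le a^2|r_{J_k}|$, from Lemma 1. Hence

$$\mathbb E(\widehat\theta-\theta)^2\le\frac{(2\kappa+1)s^2}{a^2}\,\mathbb E[4^{J_k}]+a^2\sum_{j:\,2^j<a/\delta_*}4^j\,\mathbb P(J_k=j)\,r_j^2.$$

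The sum of $4^j$ over the indicated range is at most $(4/3)a^2/\delta_*^2$. By (3) and (4),

$$\mathbb E(\widehat\theta-\theta)^2\le C\kappa\Big(\frac1{a^2}+\frac{a^4\ell_k}{\lambda}\Big)\frac{s^2}{\delta_*^2}. \tag{8}$$

Substituting $a=(\lambda/\ell_k)^{1/6}$ and applying Lemma 1 proves (a).

For (b), observe that $J_k$ has only $N_k+1$ possible values once $J_{k-1}$ is known. During round $k$, run an additional independent batch of $\lfloor n_2/(N_k+1)\rfloor\ge n/(20\ell_k)$ pairs at each corresponding perturbation. Return the CFD of the batch at $2^{-J_k}$. The calculation above applies with $a=1$ and with $2\kappa s^2$ replaced by $20\kappa\ell_ks^2$. □

The exponent $1/6$ in $a$ is the classical one, but here it does not come from a cubic expansion. The two terms in (8) correspond to $r$ vanishing below the scale found by the pilot, and to $r$ decaying only quadratically there. Section 6 shows that no tuned CFD can avoid this tradeoff.

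The range parameter $A$ can be taken very large at little cost.

**Corollary 1** There is a tuned CFD that depends only on $n$, uses at most $1+\log^*n$ pilot rounds, and satisfies

$$\mathbb E(\widehat\theta-\theta)^2\le C\kappa\,\mathrm{MSE}^*(f)$$

under Assumption 2, for all $n\ge n_0(\kappa)$ and all $f\in\mathcal F(\exp(n^{1/3}))$.

*Proof.* Take $A=\exp(n^{1/3})$ and $n_1=\lfloor n/2\rfloor$, and let $k$ be the first index with $\ell_k=1$. Then $\ell_1=2n^{1/3}+\log n_1$. For large $n$, the condition of Theorem 1 holds and $\ell_1\le n$, so $k\le1+\log^*n$. Apply Theorem 2(a). □

## 6 LIMITS OF TUNING

Throughout this section the noise is Gaussian, and $\sigma$ may be known. We use two standard facts (see Tsybakov 2009). First, by the chain rule, the Kullback–Leibler divergence between two sequential Gaussian experiments is the expected sum, under the first experiment, of the squared differences of the run means, divided by $2\sigma^2$. Second, their total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

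We first show that both parts of Theorem 2 are sharp.

**Theorem 3** Let $A\ge1$ and $k\ge1$.

(a) For $1\le n_1<n$ and every $(k,n_1)$-tuned CFD, some $f\in\mathcal F(A)$ with convex derivative has

$$\mathbb E(\widehat\theta-\theta)^2\ge c\,\big(\ell_k(A^2n_1)/\lambda\big)^{1/3}\,\mathrm{MSE}^*(f).$$

(b) For every estimator, linear or not, that makes at most $2n$ runs in at most $k$ rounds, some such $f$ has

$$\mathbb E(\widehat\theta-\theta)^2\ge c\,\ell_k(A^2n)\,\mathrm{MSE}^*(f).$$

*Proof.* We use odd functions, $f(x_0\pm\delta)=\pm g(\delta)$, with the positive sign in (1). In (b) we set $n_1=n$ and $\lambda=1$, and regard all runs as the pilot. The idea is to move part of $\mu$, round by round, to a scale that the current round samples lightly.

For later use, we start from any such $g_0$ whose measure is supported in $[\varepsilon_0,\infty)$, where $0<\varepsilon_0\le1$. We allow ourselves to add mass at most $w_0$, where

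$$M:=w_0^2\varepsilon_0^4n_1/\sigma^2\ge1.$$

Within this proof, $\ell_i=\ell_i(M)$. The theorem is the case $g_0=0$, $\varepsilon_0=1$, $w_0=A\sigma$.

*Step 1: splitting an atom.* Define

$$\psi_t(\delta)=2t\delta+(\delta-t)_+^2.$$

Then $\psi_t(\delta)=\delta^2+t^2$ for $\delta\ge t$, and $\partial_t\psi_t(\delta)=2\min\{t,\delta\}$. For $0<t\le\varepsilon/2$, put $t'=\sqrt{2\varepsilon^2-t^2}$ and

$$H_{\varepsilon,t}=\tfrac12(\psi_t+\psi_{t'})-\psi_\varepsilon.$$

Adding $wH_{\varepsilon,t}$ to $g$ removes mass $w$ from $\varepsilon$ and places half of it at each of $t$ and $t'$. The function $H_{\varepsilon,t}$ vanishes for $\delta\ge\sqrt2\varepsilon$. It is also the difference of $(\psi_{t'}-\psi_\varepsilon)/2$ and $(\psi_\varepsilon-\psi_t)/2$, both of which lie in $[0,\varepsilon\delta]$. Thus

$$|H_{\varepsilon,t}(\delta)|\le\varepsilon\delta\,\mathbf 1\{\delta\le\sqrt2\varepsilon\}. \tag{9}$$

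*Step 2: nested functions.* Suppose first that $\ell_k\ge10$. Redefine $N_k=\lfloor\ell_k/10\rfloor$ and $N_{i-1}=128^{N_i}$. Since $128^{x/10}\le e^x/10$ for $x\ge10$, backward induction gives $N_i\le\ell_i/10$. In particular, $N_0\le M$.

If $\ell_k<10$, treat the entire pilot as a single round and set $k=1$, $N_1=1$. Step 3 then has no choice to make, so it does not matter that this round is adaptive. In both cases, $N_k$ is at least $1/20$ of the original $\ell_k$.

For $i=1,\dots,k$, we will choose $\varepsilon_i\in\{2^{-j}\varepsilon_{i-1}:1\le j\le N_i\}$. Set

$$y_i^2=\frac{2^{i-k}N_i\sigma^2}{80n_1},\qquad w_i=\frac{y_i}{\varepsilon_i^2}.$$

Whatever the choices, $w_i\le w_{i-1}/2$. For $i\ge2$, this follows from

$$(w_i/w_{i-1})^2\le16^{N_i}\cdot2N_i/N_{i-1}=2N_i8^{-N_i}\le1/4.$$

For $i=1$, it follows from $(w_1/w_0)^2\le N_116^{N_1}/(80M)\le1/4$, which holds in both cases. For any $\varepsilon_{k+1}\in(0,\varepsilon_k/2]$, define

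$$g_1=g_0+w_1\psi_{\varepsilon_1},\qquad g_{i+1}=g_i+w_iH_{\varepsilon_i,\varepsilon_{i+1}}\quad(1\le i\le k).$$

By induction, for $1\le i\le k+1$ the measure of $g_i-g_0$ is positive, has total mass $w_1\le w_0/2$, and is supported in $[\varepsilon_i,\varepsilon_0)$. For $i\le k$ it has mass at least $w_i$ at $\varepsilon_i$, which permits the next split. So all these functions satisfy (1), and in the case of the theorem they lie in $\mathcal F(A)$. CFD at $\varepsilon_i$ is unbiased under $g_i$, and hence

$$\mathrm{MSE}^*(g_i)\le s^2/\varepsilon_i^2. \tag{10}$$

Let $q(u)=u\mathbf 1\{u\le\sqrt2\}$. The products $w_i\varepsilon_i$ decrease by a factor of at least four at each step, so (9) gives

$$|g_l(\delta)-g_i(\delta)|\le\tfrac43y_i\,q(\delta/\varepsilon_i),\qquad 1\le i<l\le k+1. \tag{11}$$

*Step 3: choosing the scales.* Let $Q$ be the law of the pilot when the outputs of round $i$ are generated from $g_i$. Under $Q$, the law of the locations in round $i$ depends only on $g_1,\dots,g_{i-1}$. We may therefore choose $\varepsilon_i$ with knowledge of that law.

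For every $u\ge0$, we have $\sum_{j\in\mathbb Z}q(2^ju)^2\le8/3$, and each round contains at most $2n_1$ runs. Averaging over the $N_i$ candidates shows that one of them satisfies

$$\mathbb E_Q\sum_{x\text{ in round }i}q(|x-x_0|/\varepsilon_i)^2\le\frac{16n_1}{3N_i}.$$

Make these choices in turn. Let $P_g$ be the law of the pilot under a single function $g$. For $g=g_k$, and for $g=g_{k+1}$ with any admissible $\varepsilon_{k+1}$, (11) gives

$$\mathrm{KL}(Q,P_g)\le\sum_{i=1}^k\frac{16y_i^2/9}{2\sigma^2}\cdot\frac{16n_1}{3N_i}\le\frac{256}{27\cdot80}<\frac18.$$

An event of $Q$-probability at least $1/2$ thus has $P_g$-probability at least $1/4$. Note also that $y_k^2/s^2=N_k/(40\lambda)$.

*Step 4: part (a).* Put $a=(\lambda/N_k)^{1/6}\le1$. If $Q(\widehat\delta\le a\varepsilon_k)\ge1/2$, take $g=g_k$. The variance alone contributes at least $s^2/(4a^2\varepsilon_k^2)$ to the MSE. By (10), the ratio is at least $a^{-2}/4$.

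Otherwise take $g=g_{k+1}$ with $\varepsilon_{k+1}=a\varepsilon_k/2$. For $\delta>a\varepsilon_k$, the bias is at least

$$\frac{w_k}{2}\cdot\frac{(\delta-\varepsilon_{k+1})^2}{\delta}\ge\frac{w_k\delta}{8}\ge\frac{ay_k}{8\varepsilon_k}.$$

The MSE is therefore at least $a^2y_k^2/(256\varepsilon_k^2)$. By (10), the ratio is at least

$$\frac{a^4y_k^2}{1024s^2}=\frac{a^{-2}}{40960}.$$

Since $a^{-2}=(N_k/\lambda)^{1/3}$, part (a) follows.

*Step 5: part (b).* Take $\varepsilon_{k+1}=\varepsilon_k/2$. The slopes of $g_k$ and $g_{k+1}$ at zero differ by

$$\Delta=w_k\varepsilon_k(3-\sqrt7)/2\ge y_k/(6\varepsilon_k).$$

For one of the two slopes, $\widehat\theta$ misses it by at least $\Delta/2$ with $Q$-probability at least $1/2$. Under that function the MSE is at least $\Delta^2/16$, while $\mathrm{MSE}^*\le4s^2/\varepsilon_k^2$. The ratio is at least $cN_k$. □

The proof does not use the restriction of the runs or of $\widehat\delta$ to the unit interval. It therefore also covers pilots with normally distributed perturbations, as in EM-CFD.

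The atoms in the construction are not essential. For a fixed scheme and budget, the MSE is lower semicontinuous in $(\theta,\mu)$ under weak convergence of measures on $[0,1]$. This follows from Fatou's lemma, because the likelihood and the loss converge pointwise. The benchmark $\mathrm{MSE}^*\ge s^2$ is an infimum of continuous functions, so the ratio is lower semicontinuous too. Approximating $\mu$ by measures with smooth positive even densities, we may take $f$ in Theorem 3 to be infinitely differentiable with $B>0$, after halving $c$.

Without smoothness, the loss already occurs at a single function that does not depend on $n$.

**Corollary 2** Consider any sequence of $(k,n_1)$-tuned CFDs, where $k$ and $n_1$ may depend on $n$ and $n_1\to\infty$. There is a function $f$ with convex derivative such that, for infinitely many $n$,

$$\mathbb E(\widehat\theta-\theta)^2>c\,\big(\ell_k(n_1)/\lambda\big)^{1/3}\,\mathrm{MSE}^*(f). \tag{12}$$

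*Proof.* Consider pairs $(\theta,\mu)$, with $\mu$ a finite positive measure on $(0,1]$. They form a complete metric space under $|\theta-\theta'|+\|\mu-\mu'\|_{TV}$. By lower semicontinuity, the set $U_m$ of pairs for which (12) holds at some $n\ge m$ is open.

To show that $U_m$ is dense, fix a pair and $\eta>0$. Delete the mass of $\mu$ below some $\varepsilon_0$, chosen so that at most $\eta$ is deleted. Apply the construction of Theorem 3 to the resulting $g_0$, with $w_0=\eta$. It adds mass at most $\eta$ and changes the slope by at most $2\eta$.

For large $n$ we have $M\ge\sqrt{n_1}$, so $\ell_1(M)\ge\ell_1(n_1)/2$. Iterating $\ell_1(x/2)\ge\ell_1(x)/2$ gives $\ell_k(M)\ge\ell_k(n_1)/2$ for all $k\ge1$. The constructed function thus satisfies (12) with a suitable absolute $c$. By Baire's theorem, $\bigcap_mU_m$ is nonempty. □

One might object that the best CFD is too weak a benchmark, since other estimators exist. The next theorem shows that, at every function in the class, it bounds up to a constant the error of any estimator in a two-point problem.

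**Theorem 4** For every $f\in\mathcal F(A)$ and every $n$, there is $\tilde f\in\mathcal F(A)$ with $\mathrm{MSE}^*(\tilde f)\le\mathrm{MSE}^*(f)$ and the following property. Every estimator based on $2n$ sequentially chosen runs has MSE at least $\mathrm{MSE}^*(f)/128$ under $f$ or under $\tilde f$.

*Proof.* We change only the odd part of $f$. If $\delta_*=1$, let $\tilde g(\delta)=g(\delta)+s\delta$. Otherwise, $s=|r(\delta_*)|\le\delta_*^2\mu([0,\delta_*])$. Choose a measure $\nu\le\mu$ on $[0,\delta_*]$ of mass $s/(4\delta_*^2)$. With the sign in (1), let

$$\tilde g=g\pm\int(\psi_{2\delta_*}-\psi_t)\,d\nu(t).$$

This moves the mass $\nu$ to $2\delta_*$, so Assumption 1 is preserved and $|\tilde r|\le|r|$. The integrand lies in $[0,4\delta_*^2]$ and has slope at least $2\delta_*$ at zero.

In both cases, $|\tilde g-g|\le s$ and the slopes differ by some $\Delta\ge s/(2\delta_*)$. The divergence is at most $1/2$, and so is the total variation distance. Under one of the two functions, the error is then at least $\Delta/2$ with probability at least $1/4$. The MSE there is at least $s^2/(64\delta_*^2)$, and Lemma 1 completes the proof. □

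Finally, the sign condition cannot be relaxed by even one sign change of $g'''$.

**Proposition 1** Let $n\ge2$. There is a smooth odd function $f_1$, with $|r(1)|\le\sigma$ and with $g'''$ changing sign once on $(0,1)$, such that the following holds. Every estimator based on $2n$ sequentially chosen runs has MSE at least $(\log n)\,\mathrm{MSE}^*/32$ under $f_0=0$ or under $f_1$.

*Proof.* Take a smooth $G$ with $G(u)=u$ on $[0,1]$ and $G'=0$ on $[2,\infty)$, such that on $[1,2]$ the function $G''\le0$ first decreases and then increases. Then $0\le G\le2$. Put

$$K^2=(\log n)/8,\qquad \varepsilon=Ks/\sigma<1/2,\qquad g(\delta)=Ks\,G(\delta/\varepsilon).$$

The slope of $f_1$ at $x_0$ is $\sigma$, and $0\le g(1)\le\sigma$. Also $\mathrm{MSE}^*(f_0)=s^2$ and $\mathrm{MSE}^*(f_1)\le s^2/\varepsilon^2=\sigma^2/K^2$.

Suppose both ratios are at most $\rho$. Conditioning run by run, the likelihood ratio of $f_1$ to $f_0$ has second moment at most $e^{4K^2}=\sqrt n$ under $f_0$. By the Cauchy–Schwarz inequality,

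$$|\mathbb E_{f_1}\widehat\theta|\le n^{1/4}\sqrt\rho\,s\le\sigma\sqrt\rho\,n^{-1/4}.$$

On the other hand, $|\mathbb E_{f_1}\widehat\theta-\sigma|\le\sigma\sqrt\rho/K$. Since $n^{-1/4}\le1/K$, we get $1\le2\sqrt\rho/K$, that is, $\rho\ge(\log n)/32$. □

## 7 EXAMPLES

The first test function of Li and Lam (2020) is $\beta\sin x$ at $x_0=0$. It satisfies Assumption 1 for every $\beta$, with $|r(1)|\le|\beta|/6$. Under Gaussian noise and for large $n$, Corollary 1 gives one bound on the ratio for all $|\beta|\le6\sigma\exp(n^{1/3})$, including amplitudes too small for a pilot to detect.

Their second test function has $r(\delta)=B\delta^3+22\delta^5$, where $B=220x_0^2-53$. Assumption 1 holds whenever $B\ge0$. This includes $B=0$, where the classical formula for the perturbation is undefined and $\mathrm{MSE}^*$ has order $n^{-4/5}$. For $B<0$, it holds only if perturbations are capped at $\sqrt{-B/220}$. We do not claim the assumption for their transient queueing example.

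The class also contains $(x-x_0)|x-x_0|$, whose benchmark has order $n^{-1/2}$, and all linear functions, whose benchmark has order $n^{-1}$. The procedure of Corollary 1 attains all these rates at once. For comparison, run EM-CFD at $f=0$ with Gaussian noise, fixed $\lambda$, and its recommended pilot scale $n_1^{-1/10}$. Its estimate of $B$ has order $n^{-1/5}$ in probability, so its perturbation has order $n^{-1/10}$. Its ratio to $\mathrm{MSE}^*$ is then at least of order $n^{1/5}$.

## 8 CONCLUSION

For functions with a convex or concave derivative, and under our noise, range and budget conditions, the worst-case cost of tuning CFD has order $(\ell_k/\lambda)^{1/3}$. A pilot that uses half the budget over about $\log^*n$ rounds brings an ordinary CFD within a constant of the best one, uniformly over the class. A vanishing pilot fraction cannot do this, and neither can any estimator with a bounded number of rounds.

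Our constants, including the minimum pilot size, are large and have not been optimized, and we have not tested the procedure numerically. Finding the best constant in Corollary 1, and a shape condition with the same effect in several dimensions, remain open.
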